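\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\V{\mathcal V}
\def\E{\mathcal E}
\def\A{\mathcal A}
\def\LL{\mathcal L}
\def\one{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[The random walk of First Come, First Matched]{The random walk selected by First Come, First Matched has minimal energy, up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The arrival measure of a stable matching model is invariant for some reversible random walks on the compatibility graph, and the matching rates single out one of them. This paper asks which walk is singled out by First Come, First Matched. Call \emph{energy} of a walk the sum of the squares of its eigenvalues. For every finite connected graph and IID arrivals in the stability region, we show that the selected walk minimizes the energy up to a factor $64$. In the bipartite model with independent customers and servers the factor is $16$. This gives a worst-case guarantee for the quadratic, or `Ohm's law', approximation of the matching rates. We also show that this approximation is accurate to second order when its non-trivial eigenvalues have a small sum of squares. The analogous guarantee fails for the entropy, for the other R\'enyi divergences of order at least one, and for some other stable policies. For non-bipartite graphs, we deduce spectral bounds on the mean size of the buffer.
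\end{abstract}

\maketitle

\section{Introduction}

In a stochastic matching model, items of various classes enter a system and leave it in compatible pairs, compatibility being described by a graph. In applications such as public housing or organ allocation, one wants to know the \emph{matching rates}, that is, the long-run frequencies of the various types of pairs. The reference policy is First Come, First Matched (\textsc{fcfm}), which always chooses the oldest compatible item.

The bipartite model was introduced in \cite{CKW}. Its matching rates were computed in \cite{AW}, and its reversibility was established in \cite{ABMW}. The model on general graphs comes from \cite{MM}. Under \textsc{fcfm} it has a product form \cite{MBM}, also in the presence of self-loops \cite{BMMR}. The resulting formulas are sums over permutations, or recursions over independent sets \cite{Com,CD}, and it is hard to read from them how the rates behave on a large graph.

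Two variational approximations have therefore been proposed in the bipartite case. The \emph{quasi-independence} approximation of Caldentey and Kaplan (see \cite{CKW}) maximizes the entropy of the rates. Fazel-Zarandi and Kaplan \cite{FK} treat the graph as an electrical network obeying Ohm's law, and Af\`eche, Caldentey and Gupta \cite{ACG} use the corresponding quadratic program, with non-negative flows. Neither approximation is exact in general. They are supported by special families of graphs and by numerical experiments, and to our knowledge no guarantee valid for all graphs is available.

Begeot, Marcovici and Moyal \cite{BMM} showed that the stabilizing arrival measures are the invariant measures of reversible random walks using all the edges of the graph, and that the matching rates of a stable policy are the conductances of a reversible walk. On trees and on graphs having a single, odd cycle, the measure determines the walk. In general there is a whole polytope of walks, whose geometry is studied in \cite{CMVB}. This suggests the following question: \emph{what distinguishes, as a random walk, the one that \textsc{fcfm} selects?}

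Our answer is spectral. (i) The \textsc{fcfm} walk minimizes the sum of the squared eigenvalues, up to a factor that depends neither on the graph nor on the stabilizing measure. This sum is the objective of the quadratic program of \cite{ACG}. (ii) The same holds, with a larger factor, when the trivial eigenvalues are removed. When the remaining sum is small, the minimizer gives the matching rates up to a second-order error. (iii) No such result holds for the entropy: quasi-independence can misplace almost all the matches. As a by-product of (i), for non-bipartite graphs, we bound the mean size of the buffer in terms of the spectrum of any weighted walk preserving the arrival measure. This makes the admission control procedure of \cite{BMM} quantitative.

The proofs use the cone of Farkas vectors that appears in \cite[Section 4]{BMM}. By drawing a vector at random in this cone, we show that the \textsc{fcfm} rates obey an exact version of Ohm's law, in which the potentials are random and the edges conduct in one direction only. We then bound the energy by the fluctuations of these potentials.

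Section \ref{sec:prelim} introduces the models, and Section \ref{sec:results} states our three main theorems. They are proven in Sections \ref{sec:proof1}, \ref{sec:proof2} and \ref{sec:proof3}. The application to the size of the buffer is given in Section \ref{sec:buffer}.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notations}
We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Throughout, $G=(\V,\E)$ is a finite connected multigraph with at least two nodes, in the sense of \cite{BMM}: $\E$ is a symmetric subset of $\V\times\V$, which may contain self-loops. We let $\LL$ be the set of nodes having a self-loop, and $\E(J)$ be the set of neighbors of $J\subset\V$. In particular, $i\in\E(i)$ if and only if $i\in\LL$.

We fix a \emph{weighted measure} $\mu$ on $\V$. This means that $\mu_i=\sum_{j\in\E(i)}\alpha_{ij}$ for some positive symmetric family $(\alpha_{ij})_{(i,j)\in\E}$. We distinguish two cases.
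\begin{itemize}
\item In the \emph{general case}, $G$ is not a bipartite graph, and we normalize $\mu$ by $\mu(\V)=1$.
\item In the \emph{bipartite case}, $G$ has bipartition $\V_1\cup\V_2$, and we normalize $\mu$ by $\mu(\V_1)=\mu(\V_2)=1$.
\end{itemize}
We set $\kappa=\mu(\V)\in\{1,2\}$. By \cite[Theorems 1 and 2]{BMM}, being a weighted measure is equivalent to the strict Hall conditions that characterize the stability of the \textsc{fcfm} models below.

\subsection{Random walks and their energy}
Let $\A(\mu)$ be the polytope of non-negative symmetric matrices $\alpha$ that vanish outside $\E$ and have row sums $\mu$. The matrices $P^\alpha(i,j)=\alpha_{ij}/\mu_i$, for $\alpha\in\A(\mu)$, are exactly the random walks on $G$ that are reversible with respect to $\mu$. We equip real matrices indexed by $\V\times\V$ with the scalar product
\[
\langle\alpha,\beta\rangle=\sum_{i,j\in\V}\frac{\alpha_{ij}\beta_{ij}}{\mu_i\mu_j}.
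\]
For $\alpha,\beta\in\A(\mu)$ we have $\langle\alpha,\beta\rangle=\Tr(P^\alpha P^\beta)$. So $\|\alpha\|^2$ is the sum of the squared eigenvalues of $P^\alpha$. We call it the \emph{energy} of the walk. It lies between $\kappa$ and $|\V|$. We let $\alpha^*$ be the unique element of $\A(\mu)$ of minimal energy. In the bipartite case, it is the approximation of \cite{ACG}.

Set $\pi_{ij}=\mu_i\mu_j$, except in the bipartite case when $i$ and $j$ are on the same side, where we set $\pi_{ij}=0$. For $\alpha\in\A(\mu)$ we have $\langle\alpha,\pi\rangle=\|\pi\|^2=\kappa$, and thus
\[
\|\alpha-\pi\|^2=\|\alpha\|^2-\kappa .
\]
This is the sum of the squares of the \emph{non-trivial} eigenvalues of $P^\alpha$, those that remain after removing one eigenvalue $1$ and, in the bipartite case, one eigenvalue $-1$. We write
\[
\delta=\|\alpha^*-\pi\|=\min_{\alpha\in\A(\mu)}\|\alpha-\pi\|.
\]

\subsection{Matching models}

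\subsubsection{General stochastic matching model}
In the general case, items arrive one at a time, with IID classes of law $\mu$. An incoming item is stored if the buffer contains no compatible item. Otherwise it leaves with a compatible stored item, chosen by a policy $\Phi$. The state is the word $W$ of the stored classes, listed from oldest to newest, and we denote its length by $|W|$. The policy is \emph{admissible} if its choice depends only on $W$, on the incoming class and on an independent draw. It is \emph{stable} if the resulting Markov chain is positive recurrent.

For a stable $\Phi$, let $\tau^\Phi_{ij}$ be the stationary probability that the next incoming item is of class $j$ and is matched with a stored item of class $i$. Set $\theta^\Phi_{ij}=\tau^\Phi_{ij}+\tau^\Phi_{ji}$. This is the matching rate of the edge $(i,j)$, counted twice for a self-loop, and we have $\theta^\Phi\in\A(\mu)$, see \cite[Section 4.2]{BMM}. We drop the superscript when $\Phi=\textsc{fcfm}$.

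By \cite[Theorem 1]{MBM} and \cite[Theorem 1]{BMMR}, \textsc{fcfm} is stable, and its stationary law is
\begin{equation}\label{eq:product}
\PP(W=w_1\cdots w_q)\ \propto\ \prod_{l=1}^q\frac{\mu_{w_l}}{\mu(\E(\{w_1,\dots,w_l\}))}
\end{equation}
on the words in which no two letters in distinct positions are compatible.

\subsubsection{Bipartite matching model}
In the bipartite case, we are given two independent IID sequences: customers, of law $\mu$ on $\V_1$, and servers, of law $\mu$ on $\V_2$. Each server in turn is matched with the first compatible customer that is still unmatched. The same matching is obtained by letting the items arrive in pairs and applying \textsc{fcfm}, see \cite[Section 2]{ABMW}. By \cite{AW}, the proportion of matches of type $(i,j)$ converges almost surely to a constant $\theta_{ij}=\theta_{ji}$, and $\theta\in\A(\mu)$.

In both cases, we call $P^\theta$ the \emph{\textsc{fcfm} walk}.

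\section{Results}\label{sec:results}

\subsection{A variational principle}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\mu$ be a weighted measure on a finite connected multigraph $G$. Set $C=8$ in the general case and $C=4$ in the bipartite case. Then
\begin{equation}\label{eq:main}
\|\theta\|^2\le C\,\langle\alpha,\theta\rangle\quad\text{for all }\alpha\in\A(\mu).
\end{equation}
Consequently, for every random walk $Q$ on $G$ that is reversible with respect to $\mu$,
\[
\Tr\big((P^\theta)^2\big)\le C^2\,\Tr(Q^2).
\]
\end{theorem}

The minimizer $\alpha^*$ is characterized by the inequalities $\|\alpha^*\|^2\le\langle\alpha,\alpha^*\rangle$, $\alpha\in\A(\mu)$. Thus \textsc{fcfm}, which does not know $\mu$, satisfies the optimality conditions of the quadratic program up to the factor $C$. We do not claim that the values of $C$ are optimal. The point is that they depend neither on the size of $G$, nor on the distance of $\mu$ to the boundary of the stability region.

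\subsection{Non-trivial eigenvalues}
When $\delta$ is small, the trivial eigenvalues dominate the energy, and Theorem \ref{thm:main} says little. The next result covers this regime.

\begin{theorem}\label{thm:second}
Under the assumptions of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] If $\delta<1/4$, then $\displaystyle\|\theta-\alpha^*\|\le\frac{4\delta^2}{1-4\delta}$.
\item[(ii)] Whatever the value of $\delta$, we have $\delta\le\|\theta-\pi\|\le41\,\delta$.
\end{enumerate}
\end{theorem}

So the compatibility constraints move the rates away from $\pi$ by a distance of order $\delta$, and for small $\delta$ the quadratic program predicts this displacement with a relative error $O(\delta)$, uniformly over all graphs.

\subsection{Other criteria and other policies}
In the bipartite case, any $\alpha\in\A(\mu)$ is a probability measure on $\V_1\times\V_2$. Its R\'enyi divergence from the product of its marginals is
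\[
D_p(\alpha)=\frac1{p-1}\log\sum_{i\in\V_1,\,j\in\V_2}\alpha_{ij}\Big(\frac{\alpha_{ij}}{\mu_i\mu_j}\Big)^{p-1},\qquad 1<p<\infty,
\]
and $D_1$ and $D_\infty$ are defined by taking limits. The minimizer of $D_1$ is the walk of maximal entropy rate, that is, the quasi-independence approximation. As $D_2(\alpha)=\log(\|\alpha\|^2/2)$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:D2}
D_2(\theta)\le\min_{\A(\mu)}D_2+\log16 .
\end{equation}
Both the exponent and the policy matter in this result.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] For every $p\in[1,\infty]\setminus\{2\}$, the difference $D_p(\theta)-\min_{\A(\mu)}D_p$ is unbounded over connected bipartite graphs and weighted measures $\mu$, even among uniform measures.
\item[(ii)] In the same class, the total variation distance between $\theta$ and the minimizer of $D_1$ can be arbitrarily close to $1$.
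\item[(iii)] For every $m\ge1$, there are a non-bipartite graph on $2m+1$ nodes, a weighted measure and a stable admissible policy $\Phi$ such that $\|\theta^\Phi\|^2\ge m$ and $\|\alpha^*\|^2\le3$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

\subsection{A random Farkas vector}
Set $h_i(t)=\mu_it$ for $i\notin\LL$ and $h_i(t)=\mu_i|t|$ for $i\in\LL$. Define
\[
\mathcal C=\{y\in\R^\V:\ y_i+y_j\ge0\text{ for all }(i,j)\in\E,\ i\ne j\},\qquad H(y)=\sum_{i\in\V}h_i(y_i).
\]
If $\alpha\in\A(\mu)$ is positive on $\E$, then
\[
H(y)\ge\frac12\sum_{i\ne j}\alpha_{ij}(y_i+y_j)+\sum_{i\in\LL}\alpha_{ii}|y_i|.
\]
In the general case, the right-hand side is positive on $\mathcal C\setminus\{0\}$. By homogeneity, $H$ grows at least linearly on $\mathcal C$. We let $Y$ be a random vector with density proportional to $e^{-H}$ on $\mathcal C$.

In the bipartite case, $\mathcal C$ and $H$ are invariant under translations along $\sigma=\one_{\V_1}-\one_{\V_2}$, and $H$ is positive on $\mathcal C\setminus\R\sigma$. We choose a \emph{root} $r\in\V$, and let $Y$ have density proportional to $e^{-H}$ on $\mathcal C\cap\{y_r=0\}$. The law of $Y$ modulo $\R\sigma$ does not depend on $r$. We may therefore change the root when computing the mean of a quantity that is invariant along $\sigma$, and we do so freely.

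In both cases $Y$ has finite moments. We write $Y_J=\min_{j\in J}Y_j$, and define the \emph{potentials}
\[
U_i=Y_{\E(i)},\qquad i\in\V .
\]
Minima are almost surely attained at a single index. The following identity is in the spirit of the Mecke formula for Poisson processes.

\begin{lemma}\label{lem:min}
Let $j\in J\subset\V$, with $r\notin J$ in the bipartite case. Then
\[
\PP(Y_j=Y_J,\ Y_j\in dt)=\mu_j\,\PP(Y_J>t,\ U_j>-t)\,dt .
\]
In particular, $\PP(Y_j=Y_J)=\mu_j\,\EE(Y_J+U_j)^+$.
\end{lemma}

\begin{proof}
Condition on $(Y_k)_{k\ne j}$, and set $a=Y_{\E(j)\setminus\{j\}}$ and $b=Y_{J\setminus\{j\}}$, with $Y_\emptyset=\infty$. The conditional density of $Y_j$ is $ce^{-h_j(t)}$ on $[-a,\infty)$, for some $c>0$. So the left-hand side is $ce^{-h_j(t)}\one_{\{-a<t<b\}}dt$. The event on the right-hand side is empty unless $-a<t<b$. For such $t$, it equals $\{Y_j>t\}$ if $j\notin\LL$, and $\{Y_j>|t|\}$ if $j\in\LL$. Either way, its conditional probability is $ce^{-h_j(t)}/\mu_j$. The second assertion follows by integrating in $t$.
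\end{proof}

\begin{lemma}\label{lem:mean}
We have $\EE\sum_{i\in\V}\mu_iU_i=\kappa-1$.
\end{lemma}

\begin{proof}
The cone supporting $Y$ has dimension $D=|\V|-\kappa+1$. By homogeneity, the integral of $e^{-sH}$ over this cone is proportional to $s^{-D}$. Differentiating at $s=1$ gives $\EE H(Y)=D$. It is thus enough to show that $\EE[h_i(Y_i)+\mu_iU_i]=1$ for all $i$.

Condition on $(Y_k)_{k\neq i}$, with $r\ne i$ in the bipartite case, and set $a=Y_{\E(i)\setminus\{i\}}$. If $i\notin\LL$ or $a\le0$, then $h_i(Y_i)+\mu_iU_i=\mu_i(Y_i+a)$ is a standard exponential variable. Otherwise it equals $\mu_i(|Y_i|+\min(Y_i,a))$, which vanishes for $Y_i\le0$, and we conclude from
\[
\int_0^\infty\mu_i\big(t+\min(t,a)\big)e^{-\mu_it}\,dt=\frac{2-e^{-\mu_ia}}{\mu_i}=\int_{-a}^\infty e^{-\mu_i|t|}\,dt.\qedhere
\]
\end{proof}

We will also use two conditional independence properties, which are read directly from the density of $Y$. Below, the $\xi_j$ are independent exponential variables of rates $\mu_j$.
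\begin{enumerate}
\item[(I1)] In the general case, $U_j^-=\max_{k\in\E(j)}Y_k^-$ is a function of $Y^-=(Y_k^-)_{k\in\V}$. Given $Y^-$, the non-negative coordinates $Y_j$ are jointly distributed as the $U_j^-+\xi_j$. Indeed, the constraints between two non-negative coordinates hold automatically.
\item[(I2)] In the bipartite case with $r\in\V_1$, given $(Y_i)_{i\in\V_1}$, the coordinates $Y_j$, $j\in\V_2$, are jointly distributed as the $-U_j+\xi_j$. The same holds with the two sides exchanged.
\end{enumerate}

\subsection{Ohm's law with random potentials}

\begin{proposition}\label{prop:ohm}
In both cases, for all $(i,j)\in\E$,
\begin{equation}\label{eq:ohm}
\theta_{ij}=\mu_i\mu_j\,\EE(U_i+U_j)^+ .
\end{equation}
In the general case we also have, for $(i,j)\in\E$ and in steady state,
\begin{gather}
\tau_{ij}=\mu_j\,\PP(Y_i=U_j<0)=\mu_i\mu_j\,\EE(U_i-U_j^-)^+,\label{eq:tau}\\
\EE|W|=\sum_{k\in\V}\mu_k\,\EE U_k^- .\label{eq:length}
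\end{gather}
\end{proposition}

\begin{proof}[Proof in the general case]
Let $(i_1,\dots,i_m)$ be a list of distinct, pairwise non-adjacent nodes. Set $I_k=\{i_1,\dots,i_k\}$ and $\Delta_k=\mu(\E(I_k))-\mu(I_k\setminus\LL)$.

We first aggregate \eqref{eq:product}, as is done for the normalizing constant in \cite{MBM,Com}. The states whose classes appear for the first time in the order $i_1,\dots,i_m$ are the words $i_1w^1\cdots i_mw^m$, where $w^k$ is an arbitrary word on $I_k\setminus\LL$. Summing geometric series, their total probability is proportional to $\prod_k\mu_{i_k}/\Delta_k$, and $\Delta_k>0$ since these series converge. Given the list, the block $i_kw^k$ has mean length $\mu(\E(I_k))/\Delta_k$.

Now consider the event that the negative coordinates of $Y$ are $Y_{i_1}<\dots<Y_{i_m}$. Set $x_k=Y_{i_{k+1}}-Y_{i_k}$ for $k<m$, and $x_m=-Y_{i_m}$. On this event,
\[
\sum_{j\in\V}\mu_jU_j^-=\sum_k\mu(\E(I_k))\,x_k,\qquad\sum_{i\in I_m\setminus\LL}\mu_iY_i^-=\sum_k\mu(I_k\setminus\LL)\,x_k .
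\]
Integrating out a non-negative coordinate $Y_j$ yields the factor $e^{-\mu_jU_j^-}/\mu_j$. A node $i\in I_m\cap\LL$ contributes $e^{-\mu_iU_i^-}$, and a node $i\in I_m\setminus\LL$ contributes $e^{\mu_iY_i^-}$ and has $U_i^-=0$. Hence, up to a constant that does not depend on the list, $(x_1,\dots,x_m)$ has density $\prod_k\mu_{i_k}e^{-\Delta_kx_k}$ on this event.

So the two random lists have the same law, and given the list, $x_k$ has mean $1/\Delta_k$. This proves \eqref{eq:length}. An incoming $j$-item is matched with the first class of the list that lies in $\E(j)$, which gives the first equality in \eqref{eq:tau}. Lemma \ref{lem:min}, applied to $i\in\E(j)$, then yields
\[
\tau_{ij}=\mu_i\mu_j\int_0^\infty\PP(U_i>t,\ U_j>-t)\,dt,
\]
which is the second equality. Adding $\tau_{ji}$ extends the integral to $\R$, and gives \eqref{eq:ohm}.
\end{proof}

\begin{proof}[Proof in the bipartite case]
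We use a continuous variant of the server-by-server chain of \cite{AW}. Place the customers, in order, at the points of a Poisson process of rate $1$ on $\R_+$. The customers of the various classes $i$ then form independent Poisson processes of rates $\mu_i$. Let $z_i$ be the position of the first unmatched customer of class $i$, and set
\[
F(z)=\sum_{j\in\V_2}\mu_j\min_{i\in\E(j)}z_i,\qquad f(z)=\exp\Big(F(z)-\sum_{i\in\V_1}\mu_iz_i\Big).
\]
As the servers are processed, $z$ is a Markov chain: a class $i$ is chosen with probability $\partial_iF(z)$, and $z_i$ increases by an independent exponential variable of rate $\mu_i$. Let $z^{i,s}$ be the vector $z$ with $z_i$ replaced by $s$. One step of the chain maps the density $f$ to
\begin{align*}
\sum_{i\in\V_1}\int_{-\infty}^{z_i}f(z^{i,s})\,\partial_iF(z^{i,s})\,\mu_ie^{-\mu_i(z_i-s)}ds
&=e^{-\sum_k\mu_kz_k}\sum_{i\in\V_1}\mu_i\int_{-\infty}^{z_i}\frac{d}{ds}e^{F(z^{i,s})}ds\\
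&=f(z).
\end{align*}
Both $f$ and the dynamics are invariant under adding a constant to all coordinates. Modulo constants, $f$ is proportional to the density of $(Y_i)_{i\in\V_1}$, so the latter is stationary.

The initial state has independent exponential coordinates, and thus an everywhere positive density modulo constants. Therefore the almost sure convergence of the frequencies to $\theta$ also holds for the stationary chain. By bounded convergence, $\theta_{ij}=\mu_j\PP(Y_i=U_j)$ for $j\in\V_2$ and $i\in\E(j)$. Lemma \ref{lem:min}, with $r\in\V_2$, gives \eqref{eq:ohm}.
\end{proof}

Since $|x|=2x^+-x$, it follows from \eqref{eq:ohm} and Lemma \ref{lem:mean} that
\begin{equation}\label{eq:abs}
\sum_{i,j\in\V}\alpha_{ij}\,\EE|U_i+U_j|=2\langle\alpha,\theta\rangle-2(\kappa-1),\qquad\alpha\in\A(\mu).
\end{equation}

\subsection{Energy and fluctuations}
The next lemma relates the energy at a node to the spread of its potential.

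\begin{lemma}\label{lem:gini}
Let $J\subset\V$ be non-empty and let $(b_j)_{j\in J}$ be real numbers. Set $Z=\min_{j\in J}(b_j+\xi_j)$ and $R(t)=\EE(Z-t)^+$, and let $Z'$ be an independent copy of $Z$. Then, for every $b\in\R$,
\[
\sum_{j\in J}\mu_jR(b_j)^2=\EE|Z-Z'|\le2\,\EE|Z-b| .
\]
\end{lemma}

\begin{proof}
We have $\PP(Z>t)=\exp(-\sum_j\mu_j(t-b_j)^+)$, so the density of $Z$ is $\PP(Z>t)\sum_j\mu_j\one_{\{b_j<t\}}$. As $R'(t)=-\PP(Z>t)$,
\[
\sum_j\mu_jR(b_j)^2=2\sum_j\mu_j\int_{b_j}^\infty R(t)\,\PP(Z>t)\,dt=2\,\EE R(Z)=2\,\EE(Z'-Z)^+ .
\]
This equals $\EE|Z-Z'|$ by symmetry. The last assertion is the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\alpha\in\A(\mu)$.

\emph{Bipartite case.} Fix $(i,l)\in\E$, and condition on the coordinates of $Y$ on the side of $i$. By (I2), $U_i$ is distributed as $Z$ in Lemma \ref{lem:gini}, with $J=\E(i)$ and $b_j=-U_j$. Taking $b=-U_l$ and using Jensen's inequality, we get
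\[
\sum_{j\in\E(i)}\mu_j\big(\EE(U_i+U_j)^+\big)^2\le2\,\EE|U_i+U_l| .
\]
The left-hand side does not depend on $l$. Multiply by $\alpha_{il}$ and sum over $l$ and $i$. By \eqref{eq:ohm} and \eqref{eq:abs}, we obtain $\|\theta\|^2\le4\langle\alpha,\theta\rangle-4$.

\emph{General case.} Set $g_{ij}=\EE(U_i-U_j^-)^+$. Fix $(i,l)\in\E$, and condition on $Y^-$. This determines the event $\{U_i>0\}$, up to a null set. Outside this event, $(U_i-U_j^-)^+=0$ for all $j$. On this event, (I1) shows that $U_i$ is distributed as $Z$, with $J=\E(i)$ and $b_j=U_j^-$. Hence, as above,
\[
\sum_{j\in\E(i)}\mu_jg_{ij}^2\le2\,\EE\big[\one_{\{U_i>0\}}|U_i-U_l^-|\big].
\]
For all real $x$ and $y$, an inspection of the signs shows that
\[
\one_{\{x>0\}}|x-y^-|+\one_{\{y>0\}}|y-x^-|\le|x+y| .
\]
Multiplying by $\alpha_{il}$, summing, and using the symmetry of $\alpha$ and \eqref{eq:abs}, we get
\[
\sum_{(i,j)\in\E}\mu_i\mu_jg_{ij}^2\le\sum_{i,l}\alpha_{il}\,\EE|U_i+U_l|=2\langle\alpha,\theta\rangle .
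\]
By \eqref{eq:tau}, $\theta_{ij}=\mu_i\mu_j(g_{ij}+g_{ji})$ on $\E$. So $\|\theta\|^2$ is at most four times the left-hand side.

This proves \eqref{eq:main} in both cases. The Cauchy--Schwarz inequality gives $\|\theta\|\le C\|\alpha\|$, which is the second assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:second}}\label{sec:proof2}

The idea is that for small $\delta$, the potentials of two typical nodes (on the same side, in the bipartite case) are close to each other. To treat both cases at once, we set $\V_1=\V_2=\V$ in the general case. For $t\in\R$, let
\[
a_t=\mu\{i\in\V_1:U_i>t\},\qquad b_t=\mu\{j\in\V_2:U_j>-t\}.
\]
For a process $X$, write $[X]=\EE\int_\R X_t\,dt$. We define
\[
v=\tfrac12\big[a(1-a)+b(1-b)\big],\qquad\eta=[ab]-1 .
\]
These numbers are finite, because the potentials are integrable.

\begin{lemma}\label{lem:cov}
We have $\|\theta-\alpha^*\|\le\sqrt\kappa\,v$ and $\kappa\eta\le\delta^2+2\sqrt\kappa\,\delta v$.
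\end{lemma}

\begin{proof}
For $(i,j)$ in the support of $\pi$, set
\[
K_{ij}=\EE(U_i+U_j)^+=\int_\R\PP(U_i>t,\ U_j>-t)\,dt .
\]
Let $\gamma$ be a symmetric matrix with zero row sums, vanishing outside the support of $\pi$. Centering the indicators and using the Cauchy--Schwarz inequality, we get
\[
\sum_{i\in\V_1,\,j\in\V_2}\gamma_{ij}\one_{\{U_i>t\}}\one_{\{U_j>-t\}}\le\frac{\|\gamma\|}{\sqrt\kappa}\sqrt{a_t(1-a_t)\,b_t(1-b_t)} .
\]
Bounding the geometric mean by the arithmetic mean, and integrating, we obtain
\begin{equation}\label{eq:cov}
\sum_{i,j\in\V}\gamma_{ij}K_{ij}=\kappa\sum_{i\in\V_1,\,j\in\V_2}\gamma_{ij}K_{ij}\le\sqrt\kappa\,v\,\|\gamma\| .
\end{equation}

First take $\gamma=\theta-\alpha^*$. By \eqref{eq:ohm}, the left-hand side of \eqref{eq:cov} equals $\langle\theta-\alpha^*,\theta\rangle$. This is at least $\|\theta-\alpha^*\|^2$, since the minimality of $\alpha^*$ implies $\langle\theta-\alpha^*,\alpha^*\rangle\ge0$. The first inequality follows.

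Next take $\gamma=\pi-\alpha^*$. We get $\kappa(1+\eta)-\langle\alpha^*,\theta\rangle\le\sqrt\kappa\,\delta v$. On the other hand,
\[
\langle\alpha^*,\theta\rangle-\kappa=\langle\alpha^*-\pi,\theta-\pi\rangle\le\delta\big(\delta+\sqrt\kappa\,v\big).
\]
Adding these two bounds gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:v}
We have $v\le2\eta$ in the bipartite case, and $v\le2\eta+2\delta^2$ in the general case.
\end{lemma}

\begin{proof}
By symmetry it is enough to bound
\begin{equation}\label{eq:split}
[a(1-a)]=\big([ab]-[a^2b]\big)+\big([(1-a)(1-b)]-[(1-a)^2(1-b)]\big).
\end{equation}
For $i,k\in\V_1$, Lemma \ref{lem:min} with $J=\E(i)\cup\E(k)$ gives
\[
\sum_{j\in\V_2}\mu_j\,\EE\big(\min(U_i,U_k)+U_j\big)^+\ge\sum_{j\in J}\PP(Y_j=Y_J)=1 .
\]
Averaging over $i$ and $k$ yields $[a^2b]\ge1$. So the first difference in \eqref{eq:split} is at most $\eta$. Next, by Lemma \ref{lem:mean},
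\[
[ab]-[(1-a)(1-b)]=\sum_{i\in\V_1,\,j\in\V_2}\mu_i\mu_j\,\EE(U_i+U_j)=\kappa-1 .
\]
In the bipartite case this reads $[(1-a)(1-b)]=\eta$, and we are done.

In the general case it reads $[(1-a)(1-b)]=1+\eta$, and it remains to prove that
\[
T:=[(1-a)^2(1-b)]=\sum_{i,k,l}\mu_i\mu_k\mu_l\,\EE\big(-U_l-\max(U_i,U_k)\big)^+\ge1-2\delta^2 .
\]
Set $d_j=\mu(\E(j))$. Suppose that $U_l=Y_j=-t<0$ for some $j\in\E(l)$. Then $U_i\le-t$ for all $i\in\E(j)$, so the positive part above is at least $2t$ whenever $i,k\in\E(j)$. Lemma \ref{lem:min} thus gives
\[
T\ge\sum_{(j,l)\in\E}\mu_l\,d_j^2\int_0^\infty2t\,\mu_j\,\PP(U_l>-t,\ U_j>t)\,dt=2\sum_j\mu_jd_j^2\,\EE U_j^+ .
\]
For the equality we used that, again by Lemma \ref{lem:min}, the density of $U_j$ is $\sum_{l\in\E(j)}\mu_l\PP(U_j>t,\ U_l>-t)$. This density is at most $d_j\PP(U_j>t)$, and so $d_j\EE U_j^+\ge\PP(U_j>0)$. Moreover, by \eqref{eq:tau},
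\[
\sum_j\mu_j\PP(U_j>0)=1-\sum_{i,j}\tau_{ij}=\frac12 .
\]
It follows that
\[
T\ge2\sum_j\mu_jd_j\,\PP(U_j>0)\ge1-2\sum_j\mu_j(1-d_j)=1-2\sum_{(i,j)\notin\E}\mu_i\mu_j .
\]
The last sum is at most $\delta^2$, because $\alpha^*$ vanishes outside $\E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
(i) In the general case, the two lemmas give $v\le4\delta^2+4\delta v$, and we conclude from $\|\theta-\alpha^*\|\le v$. In the bipartite case they give $v\le\delta^2+2\sqrt2\,\delta v$, hence the stronger bound
\[
\|\theta-\alpha^*\|\le\frac{\sqrt2\,\delta^2}{1-2\sqrt2\,\delta}.
\]

(ii) The lower bound holds because $\theta\in\A(\mu)$. If $\delta\le1/5$, then (i) gives $\|\theta-\pi\|\le5\delta$. If $\delta>1/5$, then Theorem \ref{thm:main} gives
\[
\|\theta-\pi\|\le\|\theta\|\le C\sqrt{\kappa+\delta^2}\le8\sqrt{1+\delta^2}\le8\sqrt{26}\,\delta\le41\,\delta.\qedhere
\]
\end{proof}

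\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proof3}

\subsection{Assertions (i) and (ii)}
We construct graphs on which one cannot nearly minimize both $D_2$ and $D_p$, and we use \eqref{eq:D2} to locate $\theta$.

Fix integers $N\ge2$, $d\ge1$ and $M\ge\max(N,d)$. Take $2N$ layers $\Lambda_0,\dots,\Lambda_{2N-1}$ of $M$ nodes each, and join them cyclically as follows.
\begin{itemize}
\item For $0\le k\le N-1$, the layers $\Lambda_{2k}$ and $\Lambda_{2k+1}$ are joined by a $d$-regular bipartite graph, whose edges are \emph{blue}.
\item For $1\le k\le N-1$, the layers $\Lambda_{2k-1}$ and $\Lambda_{2k}$ are joined by a complete bipartite graph. The layers $\Lambda_{2N-1}$ and $\Lambda_0$ are joined by a perfect matching. All these edges are \emph{red}.
\end{itemize}
This graph is connected and bipartite. Let $\mu_i=1/(NM)$ for all $i$. Let $\alpha^{\rm b}$ (resp., $\alpha^{\rm r}$) be the element of $\A(\mu)$ that splits the mass of each node equally among its blue (resp., red) edges. Their average is positive on $\E$, so $\mu$ is a weighted measure.

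Set $q=p-1$, and let $m_q$ be the power mean of order $q$ of the $N$ numbers $1,1/M,\dots,1/M$. In particular, $m_0$ is their geometric mean and $m_\infty=1$. Then
\[
D_p(\alpha^{\rm b})=\log(NM/d),\qquad D_p(\alpha^{\rm r})=\log(NMm_q).
\]
We have $1/N\le m_1\le2/N$. As $M\to\infty$, $m_q$ decreases to $N^{-1/q}$ if $q>0$, and $m_0$ decreases to $0$.

Let $\alpha\in\A(\mu)$. Each layer has mass $1/N$. So there is $f=f(\alpha)\in[0,1]$ such that each blue pair of layers carries the weight $f/N$, and each red pair the weight $(1-f)/N$. By convexity, spreading these weights uniformly within each pair does not increase $D_p$. Therefore
\begin{align}
e^{D_p(\alpha)}&\ge NM\max\big(f^{p/q}/d,\ (1-f)^{p/q}m_q\big),\qquad 1<p\le\infty,\label{eq:Dp}\\
D_1(\alpha)&\ge D_1(\alpha^{\rm r})+f\log\frac1{d\,m_0}-\log2,\label{eq:D1}
\end{align}
where $p/q=1$ if $p=\infty$. By \eqref{eq:D2}, $e^{D_2(\theta)}\le16NM\min(1/d,m_1)$. Together with \eqref{eq:Dp} for $p=2$, this gives
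\begin{equation}\label{eq:f}
(1-f(\theta))^2\le16N/d\qquad\text{and}\qquad f(\theta)^2\le32d/N .
\end{equation}

If $1<p<2$, take $d=64N$, so that $f(\theta)\ge1/2$. By \eqref{eq:Dp},
\[
\liminf_{M\to\infty}\big(D_p(\theta)-D_p(\alpha^{\rm r})\big)\ge\log\big(2^{-p/q}N^{1/q-1}/64\big),
\]
which tends to infinity with $N$.

If $2<p\le\infty$, take $N=128d$, so that $f(\theta)\le1/2$. By \eqref{eq:Dp},
\[
D_p(\theta)-D_p(\alpha^{\rm b})\ge\log\big(2^{-p/q}N^{1-1/q}/128\big),
\]
which also tends to infinity with $N$.

If $p=1$, take $N=2$ and $d>32$, and let $M\to\infty$. By \eqref{eq:f}, $f(\theta)\ge1-\sqrt{32/d}$, so \eqref{eq:D1} shows that $D_1(\theta)-D_1(\alpha^{\rm r})\to\infty$. This completes the proof of (i).

Finally, \eqref{eq:D1} shows that the minimizer $\hat\alpha$ of $D_1$ satisfies $f(\hat\alpha)\to0$ as $M\to\infty$. Since $f$ is the total mass of the blue edges, the total variation distance between $\theta$ and $\hat\alpha$ is at least $f(\theta)-f(\hat\alpha)$. Taking $d$ large proves (ii). \qed

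\subsection{Assertion (iii)}
Let $G$ be the complete tripartite graph with parts $\{1,\dots,m\}$, $\{1',\dots,m'\}$ and $\{0\}$. For $0<\varepsilon<1/2$, let $\mu_0=\varepsilon$, and give the mass $(1-\varepsilon)/(2m)$ to every other node. This measure is obtained by putting the weight $\varepsilon/(2m)$ on the edges at $0$, and $(1-2\varepsilon)/(2m^2)$ on the other edges. The corresponding transition matrix has rank at most $3$, so $\|\alpha^*\|^2\le3$.

Under the policy $\Phi$, an incoming $k$-item is matched with a $k'$-item if there is one, and conversely. In all other cases it is matched with an item from a longest compatible queue, if there is one, and so is an incoming $0$-item.

The buffer only contains items from one part at a time. This part and the length $|W|$ form a nearest-neighbor walk on three half-lines glued at the origin, with drifts $-\varepsilon$, $-\varepsilon$ and $-(1-2\varepsilon)$. So $\Phi$ is stable, and $|W|$ has geometric tails in steady state. Moreover, the length $S$ of the longest queue among the classes other than $0$ tends to infinity in probability as $\varepsilon\to0$.

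Let $\rho(W)$ be the conditional probability that the next arrival produces a match of type $(k,l')$ with $k\ne l$. Let $\Psi(W)$ be the sum of the squared queue lengths of the classes other than $0$. An arrival that lengthens or shortens such a queue, of length $x$, changes $\Psi$ by $1\pm2x$. If the queue of $k$ or of $k'$ is non-empty, the terms $\pm2x$ due to arrivals of classes $k$ and $k'$ cancel in mean. Each match counted by $\rho$ contributes $-2S$, and arrivals of class $0$ do not increase $\Psi$. Hence the drift of $\Psi$ is at most $1-2S\rho$.

As $\EE\Psi<\infty$, the mean drift vanishes in steady state, and $\EE[S\rho]\le1/2$. Thus $\EE\rho\le\PP(S<s)+1/(2s)$ for all $s>0$, and so $\EE\rho\to0$ as $\varepsilon\to0$. It follows that $\theta^\Phi_{kk'}\to1/(2m)$ for all $k$. Therefore $\liminf_{\varepsilon\to0}\|\theta^\Phi\|^2\ge2m$, and any small enough $\varepsilon$ is suitable. \qed

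\section{About the size of the buffer}\label{sec:buffer}

It is proposed in \cite{BMM} to construct stabilizing arrival rates by choosing positive weights $\alpha$ on the edges, and taking their row sums. Theorem \ref{thm:main} allows us to bound the resulting congestion from the spectrum of $P^\alpha$ alone. Let $\lambda(\alpha)$ be the smallest eigenvalue of $P^\alpha$. In the general case, $\lambda(\alpha)>-1$ as soon as $\alpha$ is positive on $\E$.

\begin{theorem}\label{thm:buffer}
Let $\mu$ be a weighted probability measure on a finite connected multigraph that is not a bipartite graph. The following hold in steady state.
\begin{enumerate}
\item[(i)] Under any stable admissible policy, $\EE|W|\ge\frac12\|\alpha^*\|^2$.
\item[(ii)] Under \textsc{fcfm}, for any $\alpha\in\A(\mu)$ such that $\lambda(\alpha)>-1$,
\[
\EE|W|\le\frac{8\,\|\alpha\|\,\|\alpha^*\|}{1+\lambda(\alpha)}\le\frac{8\Tr\big((P^\alpha)^2\big)}{1+\lambda(\alpha)} .
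\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $p_i$ be the stationary probability that the buffer contains an $i$-item. Then $\tau^\Phi_{ij}\le p_i\mu_j$, and so
\[
\|\alpha^*\|^2\le\|\theta^\Phi\|^2\le\sum_{i,j}\theta^\Phi_{ij}\Big(\frac{p_i}{\mu_i}+\frac{p_j}{\mu_j}\Big)=2\sum_ip_i\le2\,\EE|W| .
\]

(ii) We use the easy half of the dual Cheeger inequality of \cite{Tre}: for all $u\in\R^\V$,
\begin{equation}\label{eq:cheeger}
(1+\lambda(\alpha))\sum_i\mu_i|u_i|\le\sum_{i,j}\alpha_{ij}|u_i+u_j| .
\end{equation}
Indeed, if $u$ takes values in $\{-1,0,1\}$, the right-hand side is at least
\[
\frac12\sum_{i,j}\alpha_{ij}(u_i+u_j)^2=\sum_i\mu_iu_i\,(u+P^\alpha u)_i\ge(1+\lambda(\alpha))\sum_i\mu_i|u_i| .
\]
For general $u$, apply this to the vectors $u^t_i=\operatorname{sgn}(u_i)\one_{\{|u_i|>t\}}$ and integrate over $t>0$, noting that $|u_i+u_j|=\int_0^\infty|u^t_i+u^t_j|\,dt$.

By \eqref{eq:length} and Lemma \ref{lem:mean}, we have $\EE|W|=\frac12\sum_i\mu_i\EE|U_i|$. Then \eqref{eq:cheeger} and \eqref{eq:abs} give
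\[
(1+\lambda(\alpha))\,\EE|W|\le\langle\alpha,\theta\rangle\le\|\alpha\|\,\|\theta\| ,
\]
and $\|\theta\|\le8\|\alpha^*\|$ by Theorem \ref{thm:main}.
\end{proof}

In particular, if $\lambda(\alpha^*)>-1$, then \textsc{fcfm} minimizes the mean size of the buffer among stable admissible policies, up to the factor $16/(1+\lambda(\alpha^*))$. For instance, let $G$ be a connected non-bipartite $d$-regular graph on $n$ nodes, and let $\mu$ be uniform. By the Cauchy--Schwarz inequality, $P^{\alpha^*}$ is the simple random walk, whose energy is $n/d$. If $\lambda$ denotes its smallest eigenvalue, then under \textsc{fcfm},
\[
\frac n{2d}\le\EE|W|\le\frac8{1+\lambda}\cdot\frac nd ,
\]
and no stable admissible policy goes below the left-hand side.

\begin{thebibliography}{99}

\bibitem{ABMW} I. Adan, A. Bu\v{s}i\'c, J. Mairesse and G. Weiss. Reversibility and further properties of FCFS infinite bipartite matching. \emph{Math. Oper. Res.} 43 (2018). arXiv:1507.05939.

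\bibitem{AW} I. Adan and G. Weiss. Exact FCFS matching rates for two infinite multitype sequences. \emph{Oper. Res.} 60 (2012), 475--489.

\bibitem{ACG} P. Af\`eche, R. Caldentey and V. Gupta. On the optimal design of a bipartite matching queueing system. \emph{Oper. Res.} 70 (2022).

\bibitem{BMM} J. Begeot, I. Marcovici and P. Moyal. Stability regions of systems with compatibilities, and ubiquitous measures on graphs. arXiv:2111.13231.

\bibitem{BMMR} J. Begeot, I. Marcovici, P. Moyal and Y. Rahme. A general stochastic matching model on multigraphs. \emph{ALEA} 18 (2021). arXiv:2011.05169.

\bibitem{CKW} R. Caldentey, E. H. Kaplan and G. Weiss. FCFS infinite bipartite matching of servers and customers. \emph{Adv. Appl. Probab.} 41 (2009), 695--730.

\bibitem{Com} C. Comte. Stochastic non-bipartite matching models and order-independent loss queues. \emph{Stoch. Models} 38 (2022). arXiv:2012.00851.

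\bibitem{CD} C. Comte and J.-P. Dorsman. Performance evaluation of stochastic bipartite matching models. arXiv:2201.03982.

\bibitem{CMVB} C. Comte, F. Mathieu, S. M. Varma and A. Bu\v{s}i\'c. Online stochastic matching: a polytope perspective. arXiv:2112.14457.

\bibitem{FK} M. M. Fazel-Zarandi and E. H. Kaplan. Approximating the first-come, first-served stochastic matching model with Ohm's law. \emph{Oper. Res.} 66 (2018), 1423--1432.

\bibitem{MM} J. Mairesse and P. Moyal. Stability of the stochastic matching model. \emph{J. Appl. Probab.} 53 (2016). arXiv:1404.6677.

\bibitem{MBM} P. Moyal, A. Bu\v{s}i\'c and J. Mairesse. A product form for the general stochastic matching model. \emph{J. Appl. Probab.} 58 (2021). arXiv:1711.02620.

\bibitem{Tre} L. Trevisan. Max cut and the smallest eigenvalue. \emph{SIAM J. Comput.} 41 (2012).

\end{thebibliography}

\end{document}
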